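# On the Exponents of Testing and Finding Instrumental Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Instrumental sets are used to identify $k$ coefficients of a linear causal model at once. For constant $k$, van der Zander and Liśkiewicz (2016) find instruments with one common conditioning set in time $\mathcal O(n^{k+3})$ and test a generalized instrumental set in time $\mathcal O(n^{3k+1})$. We show how far these exponents can be lowered, measuring time in the number of nodes plus edges. Under the Strong Exponential Time Hypothesis (SETH), the optimal exponent of the search problem is exactly $k+1$. For testing with $k\ge2$, SETH excludes every exponent below $2k-1$, and a randomized algorithm attains $2k-1+\delta$, where $\delta<0.372$ tends to zero as $k$ grows. For combinatorial algorithms the exponent of testing is exactly $2k$, assuming the combinatorial clique hypothesis. Both lower bounds for testing hold even if all instruments but one share their conditioning set. If all of them share it, linear time suffices.

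## 1 Introduction

Linear structural equation models describe causal relations by a graph whose edges carry unknown coefficients. Instrumental variables are a standard means of recovering these coefficients from observed covariances. When the causes of a variable cannot be instrumented one at a time, one can turn to the *generalized instrumental sets* of Brito and Pearl (2002), which use $k$ instruments, each with its own conditioning set.

The algorithmic study of these sets was begun by van der Zander and Liśkiewicz (2016). They proved that testing a given set is NP-complete, but possible in time $\mathcal O(n^{3k+1})$ for constant $k$. They also introduced *simple conditional instrumental sets*, in which the conditioning sets coincide. These can be tested efficiently, and hence found in time $\mathcal O(n^{k+3})$ by enumeration. Their paper closes by asking whether enumeration can be avoided, and whether a larger subclass of generalized sets can be tested efficiently.

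Kumor et al. (2019) later proved that finding a simple conditional instrumental set is NP-complete when its size is unbounded. This does not determine the cost for any constant $k$, the case that arises when a large model has few treatments.

We give lower bounds for every constant $k$ (for testing, $k\geq 2$), together with algorithms that match or nearly match them. In the table, $s$ is the number of nodes plus edges.

| Problem | Bound of 2016 | Our algorithm | Time excluded |
|---|---|---|---|
| Find a simple conditional set | $n^{k+3}$ | $n^ks$ | $s^{k+1-\varepsilon}$ (SETH) |
| Test a generalized set | $n^{3k+1}$ | $n^{2k-1+\delta}$, randomized | $s^{2k-1-\varepsilon}$ (SETH) |
| Test it combinatorially | $n^{3k+1}$ | $n^{2k-1}s$ | $s^{2k-\varepsilon}$ (clique hypothesis) |

The first row answers the question about enumeration for simple conditional sets: under SETH, one graph search per candidate is essentially optimal on sparse graphs. The same exponent governs the search for any two-stage least squares estimator justified by $d$-separation. The other rows bear on the second question. Letting a single instrument deviate from the common conditioning set raises the exponent of testing from $1$ to nearly that of the general problem.

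Sections 2 and 3 fix the notation and define the instrumental sets. Section 4 states the results, Section 5 gives the algorithms, and Section 6 proves the lower bounds.

## 2 Preliminaries

**Graphs and Separation.** A causal graph $\mathcal G$ has $n$ nodes, $m$ directed or bidirected edges, and no directed cycle. Its size is $s=n+m$. Some nodes may be unmeasured. We fix a measured node $Y$ and a set $\mathbf X$ of $k$ measured parents of $Y$. Deleting the edges from $\mathbf X$ to $Y$ gives $\overline{\mathcal G}$. A node is *admissible* if it is measured and not a descendant of $Y$. Instruments and conditioning sets always consist of admissible nodes, and a separator is disjoint from the sets it separates. Constants in $\mathcal O(\cdot)$ may depend on $k$.

The *canonical DAG* replaces each bidirected edge by an unmeasured common parent, which preserves $d$-separation. For an ancestral set $\mathbf A$ of the canonical DAG of $\overline{\mathcal G}$, the *moral graph* $\mathcal M(\mathbf A)$ is the undirected graph on $\mathbf A$ in which each node forms a clique with its parents. A set $\mathbf W$ $d$-separates $\mathbf S$ from $\mathbf T$ in $\overline{\mathcal G}$ iff it separates them in $\mathcal M(An(\mathbf S\cup\mathbf T\cup\mathbf W))$ (Lauritzen et al., 1990).

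**Treks and Incompatible Paths.** A *trek* from $Z$ to $X$ is a pair $(L,R)$ of directed paths, possibly of length zero, that end in $Z$ and $X$ and whose start nodes are equal or joined by a bidirected edge. We call $L$ and $R$ its left and right *sides*. An *unblocked path*, i.e. a path without colliders, is a trek whose sides share no node other than a common start. Any other trek can be shortened to an unblocked path by cutting both sides at their common node closest to $Z$. Treks between admissible nodes avoid $Y$.

Unblocked paths $\pi_i=(L_i,R_i)$ from $Z_i$ to $X_i$ are *incompatible* if

$$L_i\cap L_j=R_i\cap R_j=R_i\cap L_j=\emptyset\qquad\text{for all } i<j. \tag{1}$$

The usual definition requires, for $i<j$, that $Z_j\notin\pi_i$ and that the subpaths $\pi_i[V\sim X_i]$ and $\pi_j[Z_j\sim V]$ both point to each common node $V$. The latter condition says that $V\in L_i\setminus R_i$ and $V\in R_j\setminus L_j$, so the two definitions agree.

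A system of treks is *sided-disjoint* if its left sides are pairwise disjoint and so are its right sides. Such systems are the systems of vertex-disjoint paths in a flow graph of size $\mathcal O(s)$, which has one copy of the nodes for each side (Foygel et al., 2012; van der Zander and Liśkiewicz, 2016).

**Linear Models.** Each variable is a linear function of its parents plus a Gaussian error. The error covariance matrix is positive definite, and two errors may be correlated only along a bidirected edge. We write $\Sigma$ for the covariance matrix of the variables and $\Sigma_{\mathbf Z\mathbf X\cdot\mathbf W}$ for partial covariances, which vanish under $d$-separation. For $|\mathbf S|=|\mathbf T|$, the minor $\det\Sigma_{\mathbf S,\mathbf T}$ is a nonzero polynomial in the parameters iff a sided-disjoint system matches $\mathbf S$ to $\mathbf T$ (Sullivant et al., 2010).

**Complexity Assumptions.** In $q$-Orthogonal Vectors ($q$-OV) we are given $q$ lists of $N$ vectors in $\{0,1\}^d$. The question is whether one vector can be chosen from each list so that, in every coordinate, some chosen vector is $0$. We assume SETH (Impagliazzo and Paturi, 2001) for bounded-error randomized algorithms. It implies that for all $q\ge2$ and $\varepsilon>0$, $q$-OV has no algorithm with running time $N^{q-\varepsilon}d^{\mathcal O(1)}$ (Williams, 2005; Vassilevska Williams, 2018).

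The *combinatorial clique hypothesis* states that for all $q\ge3$ and $\varepsilon>0$, no combinatorial algorithm detects a $q$-clique among $N$ vertices in time $\mathcal O(N^{q-\varepsilon})$ (see Abboud et al., 2018). The word "combinatorial" is informal and is meant to exclude fast matrix multiplication. We therefore also state the underlying reduction.

Let $j+1+\delta_j$ be the exponent of multiplying an $n^j\times n$ matrix by an $n\times n$ matrix. The sequence $\delta_j$ is nonincreasing and tends to zero (Lotti and Romani, 1983), and $\delta_1=\omega-2<0.372$ (Vassilevska Williams et al., 2024).

## 3 Identification with Instrumental Sets

**Definition 3.1** (Brito and Pearl, 2002). *A set $\mathbf Z$ of $k$ nodes is a* generalized instrumental set *relative to $\mathbf X$ and $Y$ if there are orderings $Z_1,\dots,Z_k$ of $\mathbf Z$ and $X_1,\dots,X_k$ of $\mathbf X$, sets $\mathbf W_i$, and unblocked paths $\pi_i$ from $Z_i$ to $X_i$ such that:*

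*(a) $\mathbf W_i$ $d$-separates $Z_i$ from $Y$ in $\overline{\mathcal G}$;*

*(b) $\pi_i$ contains no node of $\mathbf W_i$;*

*(c) $\pi_1,\dots,\pi_k$ are incompatible.*

The original formulation appends the edge $X_i\to Y$ to $\pi_i$, which makes no difference. Our results on this definition concern its graphical conditions only.

**Definition 3.2** (van der Zander and Liśkiewicz, 2016). *The set $\mathbf Z$ is a* simple conditional instrumental set *if Def. 3.1 can be satisfied with $\mathbf W_1=\dots=\mathbf W_k$.*

One might suspect that the difficulty of finding such a set comes from its particular path conditions. To rule this out, we also consider an algebraic relaxation with any number of instruments.

**Definition 3.3.** *Disjoint sets $(\mathbf Z,\mathbf W)$ form a* valid pair *if $\mathbf W$ $d$-separates $\mathbf Z$ from $Y$ in $\overline{\mathcal G}$ and $\Sigma_{\mathbf Z\mathbf X\cdot\mathbf W}$ has rank $k$ for some, and hence almost all, parameter values.*

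Let $c$ be the vector of coefficients of the edges from $\mathbf X$ to $Y$. Applying the separation to $Y-c^T\mathbf X$ gives $\Sigma_{\mathbf ZY\cdot\mathbf W}=\Sigma_{\mathbf Z\mathbf X\cdot\mathbf W}\,c$. Thus a valid pair identifies $c$ by two-stage least squares with covariates $\mathbf W$. If $|\mathbf Z|=k$ and $\mathbf X\cap\mathbf W=\emptyset$, then

$$\det\Sigma_{\mathbf Z\cup\mathbf W,\mathbf X\cup\mathbf W}=\pm\det\Sigma_{\mathbf W,\mathbf W}\,\det\Sigma_{\mathbf Z\mathbf X\cdot\mathbf W}. \tag{2}$$

Every simple conditional instrumental set yields a valid pair, because its paths and the one-node treks at $\mathbf W$ form a sided-disjoint system. The converse fails. In the graph with edges $Z\to W\to Y$, $W\leftrightarrow X\leftrightarrow Y$ and $X\to Y$, the pair $(Z,W)$ is valid, but no simple conditional set exists for $\mathbf X=\{X\}$.

For a single treatment, complete search procedures were given by van der Zander et al. (2015) for direct effects and by Wienöbst et al. (2025) for total effects.

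## 4 Bounds for Finding and Testing Instruments

We begin with the search problem.

**Theorem 4.1.** *For every fixed $k\ge1$, one can find a simple conditional instrumental set, or report that none exists, in deterministic time $\mathcal O(n^ks)$. The same holds for valid pairs. A given set can be tested against Def. 3.2 in time $\mathcal O(s)$.*

**Theorem 4.2.** *Assume SETH, and fix $k\ge1$ and $\varepsilon>0$. No algorithm with running time $\mathcal O(s^{k+1-\varepsilon})$ distinguishes graphs that have a simple conditional instrumental set relative to $\mathbf X$ and $Y$ from graphs that have no valid pair.*

The lower bound therefore applies to every criterion between Defs. 3.2 and 3.3. Next we turn to testing generalized sets.

**Theorem 4.3.** *Fix $k\ge2$ and $\varepsilon>0$. Whether a given $\mathbf Z$ is a generalized instrumental set can be decided*

*(a) by a deterministic combinatorial algorithm in time $\mathcal O(n^{2k-1}s)$;*

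*(b) with one-sided error in time $\mathcal O(n^{2k-1+\delta_{2k-3}+\varepsilon})$.*

Let $\mathrm{Test}_k$ be the promise problem of distinguishing sets $\mathbf Z$ that satisfy Def. 3.1 with $\mathbf W_2=\dots=\mathbf W_k$ from sets that do not satisfy it at all.

**Theorem 4.4.** *Fix $k\ge2$ and $\varepsilon>0$.*

*(a) Under SETH, $\mathrm{Test}_k$ cannot be solved in time $\mathcal O(s^{2k-1-\varepsilon})$.*

*(b) For every fixed $\ell\geq1$, detecting a $2k\ell$-clique among $N$ vertices reduces in time $\mathcal O(N^{\ell+5})$ to one instance of $\mathrm{Test}_k$. Under the combinatorial clique hypothesis, no combinatorial algorithm solves $\mathrm{Test}_k$ in time $\mathcal O(s^{2k-\varepsilon})$.*

For two instruments, the exponent $7$ thus drops below $3.372$, and under SETH it cannot drop below $3$. In all our hard instances, every node is measured and $\mathbf X$ is the full parent set of $Y$.

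Testing is related to finding $r$ disjoint paths in a DAG. Slivkins (2010) proved that problem W[1]-hard, and Chitnis (2021) and Akmal et al. (2024) gave quantitative lower bounds by reductions from clique problems. For Theorem 4.4 we need a reduction that makes both sides of the paths contribute to the exponent, although only two conditioning sets are available to control them.

## 5 Polynomial Time Algorithms

### 5.1 Boundaries

We use a variant of the nearest separators of van der Zander et al. (2015); see van der Zander and Liśkiewicz (2019) for related linear-time algorithms.

Let $\mathcal A$ be the family of ancestral sets of the canonical DAG of $\overline{\mathcal G}$ that contain $Y$ and no other descendant of $Y$. For $\mathbf A\in\mathcal A$, let $C(\mathbf A)$ be the component of $Y$ in $\mathcal M(\mathbf A)$ after all other measured nodes are deleted. The *boundary* $B(\mathbf A)$ consists of the neighbours of $C(\mathbf A)$ outside it, all of which are measured. Let $I(\mathbf A)$ be the set of measured nodes in $\mathbf A\setminus(B(\mathbf A)\cup\{Y\})$. By the moral graph criterion, $B(\mathbf A)$ $d$-separates $I(\mathbf A)$ from $Y$.

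For an admissible set $\mathbf Z$, put $\mathbf A_{\mathbf Z}=An(\mathbf Z\cup\{Y\})$ and $\mathbf B_{\mathbf Z}=B(\mathbf A_{\mathbf Z})$. To compute $\mathbf B_{\mathbf Z}$ in time $\mathcal O(s)$, replace each defining clique of the moral graph by a star with a new unmeasured centre, and search from $Y$.

**Lemma 5.1.** *Suppose $\mathbf W$ $d$-separates $\mathbf Z$ from $Y$ in $\overline{\mathcal G}$. Every unblocked path from $\mathbf Z$ to an admissible node that avoids $\mathbf W$ also avoids $\mathbf B_{\mathbf Z}$. In particular, $\mathbf Z\cap\mathbf B_{\mathbf Z}=\emptyset$.*

*Proof.* Suppose such a path, possibly of length zero, starts at $Z\in\mathbf Z$ and contains $V\in\mathbf B_{\mathbf Z}$. Its nodes up to $V$ are ancestors of $Z$ or $V$, so they form a path in $\mathcal M(\mathbf A_{\mathbf Z})$. Continuing through $C(\mathbf A_{\mathbf Z})$ we reach $Y$ without meeting $\mathbf W$. This walk also exists in $\mathcal M(\mathbf A_{\mathbf Z\cup\mathbf W})$, which contradicts the separation. $\square$

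### 5.2 Finding Instruments with a Common Conditioning Set

The next lemma is essentially the flow test of van der Zander and Liśkiewicz (2016).

**Lemma 5.2.** *A set $\mathbf Z$ of $k$ admissible nodes satisfies Def. 3.2 iff some sided-disjoint system from $\mathbf Z$ to $\mathbf X$ avoids $\mathbf B_{\mathbf Z}$.*

*Proof.* Necessity follows from Lemma 5.1. Conversely, if such a system exists, then $\mathbf Z\subseteq I(\mathbf A_{\mathbf Z})$, so $\mathbf B_{\mathbf Z}$ is a separator. Take a system with the fewest edges. Its treks are unblocked paths.

Draw an arc $i\to j$ when $i\ne j$ and $L_i$ meets $R_j$. If the arcs contained a cycle, then for each arc $i\to j$ on it we could cut $L_i$ and $R_j$ at a common node and pair them into a new trek. This preserves sided-disjointness. It also saves an edge: either trek $i$ loses its bidirected edge, or its start lies in $R_i$ and differs from the cutting point. Hence the arcs are acyclic, and a topological order satisfies (1). $\square$

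A valid pair can have an arbitrarily large conditioning set, and conditioning can create the required rank. Nevertheless, it suffices to enumerate $k$ nodes.

**Lemma 5.3.** *If a valid pair exists, then $(\mathbf Z,\mathbf B_{\mathbf Z})$ is valid for some $\mathbf Z$ with $|\mathbf Z|=k$.*

*Proof.* Let $(\mathbf Z',\mathbf W)$ be valid, and fix parameters at which its matrix has rank $k$. For $\mathbf A\in\mathcal A$, let $\mathcal S(\mathbf A)$ be the space of linear combinations of the measured variables in $\mathbf A\setminus\{Y\}$ that are uncorrelated with $B(\mathbf A)$. The residuals of the variables $I(\mathbf A)$ after regression on $B(\mathbf A)$ form a basis of this space. Call $\mathbf A$ *full* if the map $\xi\mapsto Cov(\xi,\mathbf X)$ sends $\mathcal S(\mathbf A)$ onto $\mathbb R^k$.

The set $\mathbf A=\mathbf A_{\mathbf Z'\cup\mathbf W}$ is full. Indeed, every node of $B(\mathbf A)\setminus\mathbf W$ is connected to $Y$ in $\mathcal M(\mathbf A)-\mathbf W$, so $\mathbf W$ separates it from $\mathbf Z'$. Therefore the residuals of $\mathbf Z'$ on $\mathbf W$ lie in $\mathcal S(\mathbf A)$.

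Now let $\mathbf A$ be an inclusion-minimal full set, and let $T\ne Y$ be a sink of the DAG induced on $\mathbf A$. Put $\mathbf A'=\mathbf A\setminus\{T\}$. Then $\mathbf A'\in\mathcal A$ and $B(\mathbf A')\subseteq B(\mathbf A)$. There are three cases.

* *$T$ is unmeasured.* Then $\mathcal S(\mathbf A)\subseteq\mathcal S(\mathbf A')$, contradicting minimality.
* *$T\in B(\mathbf A)$.* The neighbours of $T$ are its parents. They form a clique that meets $C(\mathbf A)$, so they all lie in $C(\mathbf A)\cup B(\mathbf A)$. Hence $B(\mathbf A)\setminus\{T\}$ separates $T$ from $I(\mathbf A)$, and the basis residuals do not involve $T$. Again $\mathcal S(\mathbf A)\subseteq\mathcal S(\mathbf A')$, a contradiction.
* *$T\in I(\mathbf A)$.* No parent of $T$ is in $C(\mathbf A)$, so deleting $T$ changes neither the component nor its boundary. The basis of $\mathcal S(\mathbf A')$ is that of $\mathcal S(\mathbf A)$ without the residual of $T$.

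Choose $k$ nodes $\mathbf Z\subseteq I(\mathbf A)$ whose residuals map to a basis of $\mathbb R^k$. By the third case and minimality, $\mathbf Z$ contains every sink other than $Y$. Thus $\mathbf A=\mathbf A_{\mathbf Z}$, and $(\mathbf Z,\mathbf B_{\mathbf Z})$ is valid. $\square$

*Proof of Theorem 4.1.* For each admissible $k$-set $\mathbf Z$, compute $\mathbf B_{\mathbf Z}$ and discard $\mathbf Z$ if $\mathbf B_{\mathbf Z}$ meets $\mathbf Z\cup\mathbf X$. The condition of Lemma 5.2 is decided by $k$ flow augmentations. By (2), validity of $(\mathbf Z,\mathbf B_{\mathbf Z})$ is a flow problem from $\mathbf Z\cup\mathbf B_{\mathbf Z}$ to $\mathbf X\cup\mathbf B_{\mathbf Z}$. Starting from the one-node treks at $\mathbf B_{\mathbf Z}$, it too needs only $k$ augmentations. Each candidate costs $\mathcal O(s)$, and Lemmas 5.2 and 5.3 show that the search is complete. $\square$

### 5.3 Routing with Conflicts

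The following problem is a variant of the generalized vertex disjoint paths problem of van der Zander and Liśkiewicz (2016). Schrijver (2015) studied such partially disjoint paths in planar graphs.

**Definition 5.4** ($\mathcal H$-Routing). *Let $\mathcal H$ be a fixed undirected graph whose $r$ vertices are called* tokens. *An instance consists of a DAG and, for each token $i$, a set $\mathbf U_i$ of allowed nodes and a start $S_i\in\mathbf U_i$. The tokens are partitioned into groups of size at most two, and each group has a table of permitted tuples of end nodes. A solution gives each token $i$ a directed path from $S_i$ within $\mathbf U_i$, such that the ends are permitted and tokens adjacent in $\mathcal H$ have disjoint paths.*

**Lemma 5.5.** *$\mathcal H$-Routing can be solved combinatorially in time $\mathcal O(n^{r-1}s)$. For $r\ge4$ and $\varepsilon>0$, it can be decided with one-sided error in time $\mathcal O(n^{r-1+\delta_{r-3}+\varepsilon})$.*

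The first bound comes from the pebble game of Fortune et al. (1980). For ordinary disjoint paths, the exponent $r-3+\omega$ is due to Cao et al. (2026). We need allowed sets, a conflict graph and free ends, so we give a full proof. As in Akmal et al. (2024), we subtract path systems according to their first collision.

*Proof.* Number the nodes $1,\dots,n$ topologically. For each node $v$, add a *parking node* $n+v$ and an edge $v\to n+v$. All paths now end in parking nodes, where conflicts are ignored.

For the first bound, search the graph of $r$-tuples of positions. Tuples with a conflict are deleted, and a step moves a token of smallest position along an edge that it may use. A token leaves $v$ only when all tokens have reached positions at least $v$. So two paths that share $v$ occupy it simultaneously, and every conflict is detected. There are $\mathcal O(n^{r-1}s)$ possible steps.

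For the second bound we count solutions. There are at most $2^{rn}$ of them, so a nonzero count has at most $rn$ prime divisors. We compute modulo a random prime among the first $3rn$ primes. All numbers then have $\mathcal O(\log n)$ bits, and the error is one-sided and at most $1/3$.

*The recurrence.* For $1\le t\le n+1$, let $Q^i_t(x,y)$ count the paths allowed for token $i$ from $x$ to $y$ in which $y\ge t$ and all other nodes are smaller than $t$. For $y>t$, the value $Q^i_{t+1}(x,y)$ is $Q^i_t(x,y)$, plus $Q^i_t(x,t)$ if $i$ may use an edge $t\to y$. All these matrices are therefore computed in $\mathcal O(n^3)$ operations. Put $P^i(x,t)=Q^i_t(x,t)$.

Consider tuples of paths from the start nodes, each stopped at its first node $\ge t$. Let $\alpha_t(y)$ count those with end tuple $y$ and no conflict below $t$. For $t\le n$, let $\beta_t(y)=\alpha_t(y)$ if $y_p=y_q=t$ for some edge $pq$ of $\mathcal H$, and $\beta_t(y)=0$ otherwise. Cutting each tuple that has a conflict at its smallest conflict node $u$ gives

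$$\alpha_t(y)=\prod_iQ^i_t(S_i,y_i)-\sum_{u<t}\sum_x\beta_u(x)\prod_iQ^i_t(x_i,y_i). \tag{3}$$

Order the edges of $\mathcal H$ and write $\beta_u=\sum_e\beta^e_u$, assigning each tuple to the first edge whose two coordinates equal $u$. Each $\beta^e_u$ is an array with $r-2$ free indices. Multiplying such an array along one index by a matrix of dimension at most $2n$ is called a *mode product*. It costs $n^{r-2+\delta+o(1)}$, where $\delta=\delta_{r-3}$.

*Computing $\beta_1,\beta_2,\dots$ in order.* For each edge $f=pq$ and each $t$, we accumulate the array

$$\gamma^f_t\big((x_i)_{i\notin f}\big)=\sum_{u<t}\ \sum_{x_p,x_q}\beta_u(x)\,P^p(x_p,t)\,P^q(x_q,t).$$

By (3), $r-2$ mode products applied to $\gamma^f_t$ give all values $\alpha_t(y)$ with $y_p=y_q=t$. Doing this for every $f$ gives $\beta_t$. It remains to add each newly computed $\beta^e_u$ to all $\gamma^f_t$ with $t>u$. Below, $z$ stands for the coordinates outside $e\cup f$.

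* If $e\cap f=\emptyset$, the entry with both $e$-coordinates equal to $u$ receives $\sum_{x_q}P^q(x_q,t)\sum_{x_p}\beta^e_u(x_p,x_q,z)P^p(x_p,t)$. For all $t$ together, the inner sums are one mode product and the outer sums take $\mathcal O(n^{r-2})$ operations.
* If $e=op$ with $o\ne q$, the entry with $x_o=u$ receives $P^p(u,t)\sum_{x_q}\beta^e_u(x_q,z)P^q(x_q,t)$. This again takes one mode product for all $t$. The case $e\cap f=\{q\}$ is symmetric.
* If $e=f$, the entry $z$ receives $P^p(u,t)P^q(u,t)\beta^f_u(z)$. We add these terms in batches. After finishing time $\tau$, let $b$ be the largest power of two dividing $\tau$, and handle all pairs with $\tau-b<u\le\tau<t\le\min(\tau+b,n)$. Each pair $u<t$ is handled once, at the midpoint of the smallest dyadic interval containing both, and hence before $\gamma^f_t$ is needed. A batch multiplies an $\mathcal O(n^{r-2})\times b$ matrix by a $b\times b$ matrix. Splitting the rows into blocks of $b^{r-3}$, this costs $n^{r-2+o(1)}b^{1+\delta}$. There are at most $n/b$ batches for each $b$.

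The total cost is $n^{r-1+\delta+o(1)}$.

*The final count.* Sum (3) for $t=n+1$ over the permitted end tuples. The result is $\Phi(S_1,\dots,S_r)-\sum_u\sum_x\beta_u(x)\Phi(x)$, where $\Phi(x)$ is the sum of $\prod_iQ^i_{n+1}(x_i,y_i)$ over the permitted $y$. The function $\Phi$ is a product of one table per group, each computable in $\mathcal O(n^3)$ operations. The remaining sum has $\mathcal O(n^{r-1})$ terms. $\square$

### 5.4 Testing Generalized Sets

*Proof of Theorem 4.3.* By Lemma 5.1 we may take $\mathbf W_i=\mathbf B_{\{Z_i\}}$. Try all orderings of $\mathbf Z$ and $\mathbf X$, discarding those in which some $\mathbf W_i$ contains $Z_i$ or $X_i$. In the remaining ones, condition (a) of Def. 3.1 holds.

Reverse the directed edges of $\mathcal G$. For each $i$, start one token at $Z_i$ and one at $X_i$, and forbid $\mathbf W_i$ to both. Require them to end at equal nodes or at the two ends of a bidirected edge. Let the conflicts be those in (1). Incompatible paths give a solution of this routing instance. Conversely, a solution gives treks satisfying (1), and these can be shortened to unblocked paths. Apply Lemma 5.5 with $r=2k$. $\square$

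## 6 Intractability Results

### 6.1 Enumeration Is Necessary

Kumor et al. (2019) exploit the fact that conditioning for one instrument can open a collider for another. We arrange such colliders in chains, so that all $k$ instruments interact with each other and with one more list of vectors.

*Proof of Theorem 4.2.* Let $\mathbf O_0,\dots,\mathbf O_k$ be the lists of a $(k+1)$-OV instance. We build the following graph.

1. For $1\le i\le k$, add $X_i\to Y$ and $X_i\leftrightarrow Y$. For each $a\in\mathbf O_i$, add a node $V_{i,a}$ with $V_{i,a}\leftrightarrow X_i$.
2. For $1\le i\le k$ and each coordinate $c$, add a node $H_{i,c}$, with an edge $H_{i,c}\to V_{i,a}$ whenever $a[c]=1$.
3. For each $a\in\mathbf O_0$ and each $c$ with $a[c]=1$, add a *strand* $E_{a,c,1}\leftrightarrow\dots\leftrightarrow E_{a,c,k}$ and the edges $E_{a,c,i}\to H_{i,c}$. The strands of $a$ form its *block*.
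4. Order the blocks. Using bidirected edges, join $Y$ to the first nodes of all strands of the first block. Join all last nodes of each block to all first nodes of the next. Join all last nodes of the final block to all nodes $V_{1,a}$.

The graph is acyclic and has size $\mathcal O(Nd^2)$.

Let $\mathbf Z=\{V_{1,a_1},\dots,V_{k,a_k}\}$. We claim that $\mathbf Z\cap\mathbf B_{\mathbf Z}=\emptyset$ iff some $a\in\mathbf O_0$ completes $a_1,\dots,a_k$ to a solution.

Let $\mathbf D$ be the set of nodes joined to $Y$ by bidirected paths inside $\mathbf A_{\mathbf Z}$, including $Y$. Since all original nodes are measured, $\mathbf B_{\mathbf Z}$ consists of $\mathbf D\setminus\{Y\}$ and the parents of $\mathbf D$ in $\overline{\mathcal G}$. The nodes of $\mathbf Z$ have no children, and $\mathbf A_{\mathbf Z}$ contains no $X_i$. So $\mathbf Z$ meets $\mathbf B_{\mathbf Z}$ iff $V_{1,a_1}\in\mathbf D$. This happens iff every block has a strand that lies entirely in $\mathbf A_{\mathbf Z}$. Now $E_{a,c,i}\in\mathbf A_{\mathbf Z}$ iff $a_i[c]=1$. Hence the block of $a$ has such a strand iff $a,a_1,\dots,a_k$ are all $1$ in some coordinate. This proves the claim.

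If the OV instance has a solution, the corresponding paths $V_{i,a_i}\leftrightarrow X_i$ are disjoint and avoid $\mathbf B_{\mathbf Z}$. By Lemma 5.2, $\mathbf Z$ is a simple conditional instrumental set.

Conversely, suppose that a valid pair exists, and take $(\mathbf Z,\mathbf B_{\mathbf Z})$ as in Lemma 5.3. The nodes $X_i$ and $V_{i,a}$ have no children in $\overline{\mathcal G}$, so they belong to $\mathbf A_{\mathbf Z}$ only if they belong to $\mathbf Z$. The edge $X_i\leftrightarrow Y$ excludes $X_i\in\mathbf Z$. The only other admissible nodes that can be correlated with $X_i$ are the $V_{i,a}$. Thus $\mathbf Z$ contains one of them for each $i$, since otherwise the $i$-th column of $\Sigma_{\mathbf Z\mathbf X\cdot\mathbf B_{\mathbf Z}}$ would vanish. As $|\mathbf Z|=k$, the claim applies and gives an OV solution.

An $\mathcal O(s^{k+1-\varepsilon})$ algorithm would therefore contradict SETH. $\square$

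### 6.2 Programs on a Conflict Graph

The use of disjoint paths to store and verify choices goes back to Even et al. (1976) and Slivkins (2010). In our setting, two paths can interact only if they are adjacent in $\mathcal H$. Moreover, encoding an arbitrary relation between two stored values directly would square the size of the instance. We deal with both obstacles by leaving one token empty and sliding this vacancy through $\mathcal H$, copying one letter at a time.

A *program* acts on tokens that have a common finite state set and a fixed initial state. It is a sequence of instructions of two kinds.

* *Move:* one token changes its state nondeterministically along a given relation. The run fails if no transition is available.
* *Forbid:* the run fails if the states of two specified tokens, adjacent in $\mathcal H$, form a pair in a given relation.

**Lemma 6.1.** *Suppose a program has $T\geq1$ instructions, and its state set and relations have size at most $M$. In time $\mathcal O(TM)$ one can build an $\mathcal H$-Routing instance that is solvable iff the program has a successful run. Each token $i$ has a prescribed end $T_i$, and $S_i,T_i$ are allowed for no other token. For distinct nonadjacent tokens, the allowed sets are disjoint and no edge joins them.*

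*Proof.* For every token $i$, time $0\le t\le T$ and state $\sigma$, create a node $(i,t,\sigma)$ allowed only for $i$. If instruction $t$ moves $i$, connect layers $t-1$ and $t$ of $i$ according to its relation. If it does not involve $i$, connect equal states.

If instruction $t$ forbids a relation between $i$ and $j$, create one node for each pair in the relation, allow it for both tokens, and order these nodes linearly. For every $\sigma$, add a path from $(i,t-1,\sigma)$ to $(i,t,\sigma)$ that passes, in this order, through all pairs with first component $\sigma$. Do the same for $j$ with the second components. The paths of the two tokens meet here iff their states form a forbidden pair.

Let $S_i$ be the initial state in layer $0$, and join the last layer of $i$ to a new node $T_i$. Finally, subdivide every edge by a node allowed only for the token for which the edge was added. The graph is acyclic, each token can use only its own edges, and solutions correspond to successful runs. Every edge has one end that is allowed for a single token, and its other end is allowed for that token too. This gives the last assertion. $\square$

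Let $\mathcal H$ be connected, with a root token $h_0$. Fix an alphabet $\Lambda$ with $|\Lambda|\ge2$, a length $\ell$, and a nonempty set $\Gamma$ of *messages*. A state is a pair $(g,w)$, where $g\in\Gamma\cup\{\bot\}$ and $w$ is a word of length at most $\ell$. Tokens start *empty*, in the state $(\bot,\langle\rangle)$. A token in state $(\bot,a)$ with $|a|=\ell$ *stores* $a$.

For adjacent tokens $h,j$, let $\mathrm{Check}_p(h,j)$ forbid all pairs $((g,w),(\bot,a))$ with $|w|=p$ and $|a|=\ell$ in which $w$ and $a$ first differ at position $p$. There are only $\mathcal O(|\Gamma||\Lambda|^{\ell+1})$ such pairs. If $j$ stores $a$, we obtain two subroutines.

* $\mathrm{Copy}(h,j)$ starts with the empty word at $h$. For $p=1,\dots,\ell$, token $h$ appends an arbitrary letter and then $\mathrm{Check}_p(h,j)$ is executed. The only successful run leaves $a$ at $h$.
* $\mathrm{Compare}(h,j)$ starts with a word $w$ of length $\ell$ at $h$. For $p=\ell,\dots,1$, the instruction $\mathrm{Check}_p(h,j)$ is executed and then $h$ deletes its last letter. This succeeds iff $w=a$, because otherwise it fails when $p$ is the first position of difference.

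**Lemma 6.2** (Polling). *Suppose $h_0$ is empty and every other token $j$ stores a word $a_j$. Let $\varphi_j$ be predicates on $\Gamma\times\Lambda^\ell$. There is a program, independent of the $a_j$, that can succeed iff some $g\in\Gamma$ satisfies all $\varphi_j(g,a_j)$, and that then restores all states. It has $\mathcal O(\ell)$ instructions, with relations of size $\mathcal O(|\Gamma|^2|\Lambda|^{\ell+1})$.*

*Proof.* Suppose $h$ is in state $(g,\langle\rangle)$ with $g\in\Gamma$, and its neighbour $j$ stores $a$. The following steps exchange their states.

1. Execute $\mathrm{Copy}(h,j)$.
2. Move $j$ to $(g',\langle\rangle)$ for an arbitrary $g'\in\Gamma$.
3. Forbid all pairs $((g,a),(g',\langle\rangle))$ with $g\ne g'$.
4. Move $h$ from $(g,a)$ to $(\bot,a)$.

The root guesses $g$, and the message travels by such exchanges along a depth-first tour of a spanning tree of $\mathcal H$. When it descends to $j$, that token still stores $a_j$. In this exchange, step 3 also forbids the pairs in which $\varphi_j(g,a)$ is false. By induction on subtrees, the exchange that returns along a tree edge undoes the exchange that descended along it. At the end the root erases $g$. $\square$

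**Lemma 6.3.** *Let $\mathcal H$ be any fixed connected graph on $r\ge3$ tokens. The following problems reduce to $\mathcal H$-Routing instances of the form in Lemma 6.1:*

*(a) $(r-1)$-OV, with time and size $\mathcal O(dN\log N)$;*

*(b) for fixed $\ell$, detecting an $r\ell$-clique among $N$ vertices, with time and size $\mathcal O(N^{\ell+5})$.*

*Proof.* (a) Assign one list to each token other than $h_0$. Name the vectors of each list by binary words of length $\ell=\lceil\log_2N\rceil$, and let the token guess a name. Let $\Gamma$ be the set of these $r-1$ tokens. For each coordinate $c$, run a poll in which $\varphi_j(g,a)$ says that $g\ne j$ or that the vector named $a$ is $0$ at $c$. All polls can succeed iff the chosen vectors form a solution. The program has $\mathcal O(d\log N)$ instructions of size $\mathcal O(N)$.

(b) Let $\Lambda$ be the vertex set and $\Gamma$ the set of ordered pairs of adjacent vertices, which we may assume is nonempty. Let $j$ be a neighbour of $h_0$. The program is as follows.

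1. Every token other than $h_0$ guesses an ordered $\ell$-clique.
2. For every two of these tokens, and every position in each of their words, a poll verifies that the two entries are adjacent. The message is the pair of entries, and each of the two tokens checks its own.
3. Execute $\mathrm{Copy}(h_0,j)$. Both tokens now store the same word $u$.
4. Both overwrite $u$ one position at a time, $h_0$ from left to right and $j$ from right to left. Each new vertex must be adjacent to all $\ell$ vertices that the token holds just before the move.
5. Execute $\mathrm{Compare}(h_0,j)$. Now $h_0$ is empty, and $j$ stores the word $v$ that both have written.
6. Repeat step 2.

In step 4, token $h_0$ verifies that $v_p$ is adjacent to $v_1,\dots,v_{p-1},u_p,\dots,u_\ell$, and token $j$ verifies that it is adjacent to $u_1,\dots,u_p$. Thus $u$ and $v$ together form a $2\ell$-clique. Steps 2 and 6 verify all remaining adjacencies involving the other $r-2$ words. So a successful run gives an $r\ell$-clique, and any such clique gives a successful run. The program has constant length, and its relations have size $\mathcal O(N^{\ell+5})$. $\square$

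In particular, under SETH the generalized vertex disjoint paths problem has no $\mathcal O(s^{r-1-\varepsilon})$ algorithm for any connected conflict graph on $r\geq3$ tokens, even a path.

### 6.3 Two Conditioning Sets Suffice

*Proof of Theorem 4.4.* Take $2k$ tokens $\lambda_1,\rho_1,\dots,\lambda_k,\rho_k$, which will become the left and right sides of the paths. Let $\mathcal H$ be the tree with edges

$$\lambda_1\lambda_j\ \ (j\ge2),\qquad \rho_1\rho_j\ \ (j\ge2),\qquad \rho_1\lambda_2 .$$

We reduce an instance of the form in Lemma 6.1 to $\mathrm{Test}_k$ in linear time.

*The core.* Add nodes $F_1,\dots,F_k$ and $J$ to the routing DAG. Give $F_i$ edges to $S_{\lambda_i}$ and $S_{\rho_i}$, except that two of these edges are replaced by

$$F_1\to J\to S_{\lambda_1},\qquad F_2\to J\to S_{\rho_2}.$$

The resulting graph is the *core*. Let $\mathbf N_i=\mathbf U_{\lambda_i}\cup\mathbf U_{\rho_i}\cup\{F_i\}$, with $J$ added for $i=1,2$. Lemma 6.1 and the choice of $\mathcal H$ give two facts.

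(i) The sets $\mathbf N_2,\dots,\mathbf N_k$ are pairwise disjoint, and no edge joins two of them.

(ii) Inside $\mathbf N_i$, deleting $F_i$ disconnects $\mathbf U_{\lambda_i}$ from $\mathbf U_{\rho_i}$.

*The causal graph.* Add $T_{\lambda_i}\to Z_i$, $T_{\rho_i}\to X_i\to Y$ and $X_i\leftrightarrow Y$ for every $i$. Let $\mathbf K_1$ be the set of core nodes outside $\mathbf N_1$, and $\mathbf K_2$ the set of core nodes outside $\mathbf N_2\cup\dots\cup\mathbf N_k$. Put $g(1)=1$ and $g(i)=2$ for $i\ge2$.

To force conditioning, we adapt a device from the NP-hardness proof of van der Zander and Liśkiewicz (2016). Add two nodes $D_1,D_2$ with the edges

$$Y\leftrightarrow D_g,\qquad V\to D_g\ \ (V\in\mathbf K_g),\qquad D_{g(i)}\to Z_i .$$

The graph is acyclic, and the nodes $Z_i$ and $X_i$ have no children in $\overline{\mathcal G}$. Let $\mathbf Z=\{Z_1,\dots,Z_k\}$.

*From a routing to an instrumental set.* Let $\pi_i$ be the trek with start $F_i$ whose sides follow the paths of $\lambda_i$ and $\rho_i$ and end in $Z_i$ and $X_i$. These treks are unblocked paths. The only node shared by two of them is $J\in L_1\cap R_2$, so (1) holds. Put $\mathbf W_i=\mathbf K_{g(i)}\cup\{D_{g(i)}\}$. Then $\pi_i$ avoids $\mathbf W_i$, and $\mathbf W_2=\dots=\mathbf W_k$.

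Consider a path from $Y$ to $Z_i$ in $\overline{\mathcal G}$. There are three possibilities for its second node.

* It is some $X_j$. Then it is a collider with no descendant in $\mathbf W_i$.
* It is $D_g$ with $g\ne g(i)$. Then either $D_g$ is a collider, or the next node is a collider $Z_j\ne Z_i$. Neither has a descendant in $\mathbf W_i$.
* It is $D_{g(i)}$. Then either this node is a non-collider in $\mathbf W_i$, or the next node is a non-collider in $\mathbf K_{g(i)}\subseteq\mathbf W_i$.

In each case the path is blocked, so Def. 3.1 holds.

*From an instrumental set to a routing.* Suppose $\mathbf Z$ satisfies Def. 3.1, with any orderings and any conditioning sets. Let $\pi_i=(L_i,R_i)$ and $\mathbf W_i$ be the path and the set that belong to the node $Z_i$. The path $Z_i\leftarrow D_{g(i)}\leftrightarrow Y$ forces $D_{g(i)}\in\mathbf W_i$.

No node of $\mathbf Z\cup\mathbf X$ is an inner node of $\pi_i$, since it would be a collider. If $D_g$ were an inner node, the path would use an edge from $D_g$ to a node of $\mathbf Z$, necessarily $Z_i$. Then $g=g(i)$, and $\pi_i$ would meet $\mathbf W_i$. So all inner nodes lie in the core, and the first is $T_{\lambda_i}$.

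The path contains no $V\in\mathbf K_{g(i)}$, for otherwise $\pi_i[Z_i\sim V]\to D_{g(i)}\leftrightarrow Y$ would be $d$-connecting given $\mathbf W_i$. With (i), it follows that its inner nodes lie in $\mathbf N_i$, so it ends at $X_i$. By (ii) it passes through $F_i$. Since $F_i$ has no incoming edge and $\pi_i$ has no collider, both sides start at $F_i$. They contain directed paths from $S_{\lambda_i}$ to $T_{\lambda_i}$ within $\mathbf U_{\lambda_i}$ and from $S_{\rho_i}$ to $T_{\rho_i}$ within $\mathbf U_{\rho_i}$.

In any ordering, (1) makes the left sides pairwise disjoint and the right sides pairwise disjoint. Furthermore $J\in L_1\cap R_2$, so $\pi_1$ must precede $\pi_2$ in the ordering. Then (1) gives $R_1\cap L_2=\emptyset$. All conflicts of $\mathcal H$ are respected, and we have a routing.

*The bounds.* By Lemma 6.3(a), an $\mathcal O(s^{2k-1-\varepsilon})$ algorithm for $\mathrm{Test}_k$, where we may take $\varepsilon<1$, solves $(2k-1)$-OV in time $N^{2k-1-\varepsilon/2}d^{\mathcal O(1)}$. This proves (a). Lemma 6.3(b) gives the reduction in (b), which only lists nodes and edges. A combinatorial $\mathcal O(s^{2k-\varepsilon})$ algorithm would then detect $2k\ell$-cliques in time $\mathcal O(N^{(\ell+5)(2k-\varepsilon)})$. For sufficiently large $\ell$ this is $\mathcal O(N^{2k\ell-1})$, contrary to the hypothesis. $\square$

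## 7 Conclusions and Future Work

Measured in the size of the graph, finding $k$ instruments with a common conditioning set has exponent $k+1$ under SETH, whether validity is defined by paths or by rank. For $k\ge2$, testing a generalized instrumental set has exponent between $2k-1$ and $2k-1+\delta_{2k-3}$ under SETH. For combinatorial algorithms it has exponent $2k$ under the combinatorial clique hypothesis. Under these hypotheses, any enlargement of the simple conditional sets that can be tested substantially faster must omit some sets with just one exceptional instrument.

Two gaps remain. The term $\delta_{2k-3}$ vanishes if $\omega=2$, but we do not know how to remove it otherwise. Also, when the search time is measured in nodes alone, our bounds leave the range between $n^{k+1}$ and $n^{k+2}$ open for dense graphs. Our lower bounds do not cover the search for generalized sets, in which both the instruments and their separate conditioning sets may be chosen freely.

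## References

A. Abboud, A. Backurs, and V. Vassilevska Williams. If the current clique algorithms are optimal, so is Valiant's parser. *SIAM Journal on Computing*, 47(6), 2018.

S. Akmal, V. Vassilevska Williams, and N. Wein. Detecting disjoint shortest paths in linear time and more. arXiv:2404.15916, 2024.

C. Brito and J. Pearl. Generalized instrumental variables. In *Proc. UAI*, 2002.

Y. Cao, H. Qi, and H. Wang. Faster algorithms for disjoint paths in DAGs and two disjoint shortest paths. arXiv:2611.02154, 2026.

R. Chitnis. A tight lower bound for edge-disjoint paths on planar DAGs. arXiv:2101.10742, 2021.

S. Even, A. Itai, and A. Shamir. On the complexity of timetable and multicommodity flow problems. *SIAM Journal on Computing*, 5(4), 1976.

S. Fortune, J. Hopcroft, and J. Wyllie. The directed subgraph homeomorphism problem. *Theoretical Computer Science*, 10(2), 1980.

R. Foygel, J. Draisma, and M. Drton. Half-trek criterion for generic identifiability of linear structural equation models. *Annals of Statistics*, 40(3), 2012.

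R. Impagliazzo and R. Paturi. On the complexity of k-SAT. *Journal of Computer and System Sciences*, 62(2), 2001.

D. Kumor, B. Chen, and E. Bareinboim. Efficient identification in linear structural causal models with instrumental cutsets. In *Proc. NeurIPS*, 2019.

S. Lauritzen, A. Dawid, B. Larsen, and H.-G. Leimer. Independence properties of directed Markov fields. *Networks*, 20(5), 1990.

G. Lotti and F. Romani. On the asymptotic complexity of rectangular matrix multiplication. *Theoretical Computer Science*, 23, 1983.

A. Schrijver. Finding k partially disjoint paths in a directed planar graph. arXiv preprint, 2015.

A. Slivkins. Parameterized tractability of edge-disjoint paths on directed acyclic graphs. *SIAM Journal on Discrete Mathematics*, 24(1), 2010.

S. Sullivant, K. Talaska, and J. Draisma. Trek separation for Gaussian graphical models. *Annals of Statistics*, 38(3), 2010.

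B. van der Zander and M. Liśkiewicz. On searching for generalized instrumental variables. In *Proc. AISTATS*, 2016.

B. van der Zander and M. Liśkiewicz. Finding minimal d-separators in linear time and applications. In *Proc. UAI*, 2019.

B. van der Zander, J. Textor, and M. Liśkiewicz. Efficiently finding conditional instruments for causal inference. In *Proc. IJCAI*, 2015.

V. Vassilevska Williams. On some fine-grained questions in algorithms and complexity. In *Proc. ICM*, 2018.

V. Vassilevska Williams, Y. Xu, Z. Xu, and R. Zhou. New bounds for matrix multiplication: from alpha to omega. In *Proc. SODA*, 2024.

M. Wienöbst, S. Weichwald, and L. Henckel. Linear-time primitives for algorithm development in graphical causal inference. arXiv:2506.15758, 2025.

R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, 348, 2005.
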